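# Probability constraints with elliptical distributions: convexity at lower safety levels

Claude

*Autonomous unpublished manuscript*

**Abstract** Van Ackooij and Malick proved that a probability constraint with an $m$-dimensional elliptical random vector defines a convex set when the accepted risk $\varepsilon$ is small, under generalized concavity assumptions of order $\alpha$ and a nondegeneracy condition. Their theorem needs $\log(1/\varepsilon)$ of order $m$ for Gaussian vectors, and $\varepsilon=O(m^{-\nu/2})$ for Student vectors with $\nu$ degrees of freedom. We go beyond this range in two ways.

First, under their assumptions and for a continuous positive radial density, we enclose the feasible set in a convex set on which the risk exceeds $\varepsilon$ by at most an explicit amount. This excess vanishes in the range of their theorem. For constraints that are convex in the random vector, it is $o(\varepsilon)$ in the Gaussian case as soon as $\log(1/\varepsilon)/\sqrt m\to\infty$, and it is at most $C\exp(-c\varepsilon^{-2/\nu})$, uniformly in $m$, in the Student case with $\nu>-\alpha$.

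Second, we prove exact convexity, without the nondegeneracy condition, for a single inequality that is convex in the decision and given by a nonnegative homogeneous polynomial of degree $d$ in the centred random vector. For Gaussian vectors it suffices that $\log(1/\varepsilon)\ge600\,d^{3/2}\sqrt{\max\{m,d^3\}}$, and the order $d^{3/2}\sqrt m$ is optimal for $d\ge4$ and large $m$. For Student vectors with $\nu>d$, the threshold does not depend on $m$.

**Keywords** Probability constraints · Eventual convexity · Elliptical distributions · Isoperimetry · Localization

**Mathematics Subject Classification** 90C15 · 90C25 · 60E15

## 1 Introduction

### 1.1 Probability constraints and their feasible sets

Let $X\subseteq\mathbb R^n$ be convex, let $g\colon X\times\mathbb R^m\to\mathbb R^k$, and let $\xi\in\mathbb R^m$ be a random vector. The decisions that are safe at level $p\in(0,1)$ form the set
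$$M(p):=\{x\in X:\varphi(x)\ge p\},\qquad \varphi(x):=\mathbb P[g(x,\xi)\le0].$$
We call $1-\varphi(x)$ the risk of $x$.

The set $M(p)$ is convex for every $p$ if $g$ is jointly convex and $\xi$ is log-concave [13]. Products of decisions and random coefficients destroy joint convexity. One then looks for *eventual convexity*, that is, convexity for all $p$ above a threshold [7].

### 1.2 Known thresholds and contributions

Van Ackooij and Malick [14, Theorem 4.1] proved eventual convexity for elliptical $\xi$ and non-separable $g$, under assumptions (A1)–(A3) below. For Gaussian vectors and constraints convex in $\xi$, their threshold is $\Phi(\sqrt{m-\alpha})$, where $\Phi$ is the standard normal distribution function. Laguel, van Ackooij, Malick and Matiussi Ramalho [9] extended the theorem to more general concavity transforms and to Banach spaces.

Both works require concavity along every ray from the centre of $\xi$, and this is why their thresholds deteriorate with $m$. More recent results concern copula and separable structures [15, 16]. Convex approximations of a fixed problem as $p\to1$ are studied in [1, 4].

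We allow concavity to fail along some rays and control the effect of those rays. This gives two results.

(i) Theorem 4.1 shows, under (A1)–(A3) and for a continuous positive radial density, that $\operatorname{Co}M(p)\subseteq M(p-\eta(p))$ with an explicit $\eta(p)$. The error is zero in the range covered by [14]. For Gaussian vectors and constraints convex in $\xi$, it is already negligible relative to $1-p$ when $\Phi^{-1}(p)\gg m^{1/4}$. This scale cannot be lowered (Proposition 5.1).

(ii) Theorem 4.2 gives exact convexity for one inequality defined by a nonnegative homogeneous polynomial in the centred random vector, under a regularity condition on the radial law. It does not use (A3). For fixed degree $d$, the Gaussian threshold becomes $\Phi(O(m^{1/4}))$, and the exponent is optimal for $d\ge4$ (Proposition 5.2). For Student vectors with $\nu>d$, the threshold is independent of the dimension.

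Several tools are borrowed. The reformulation along rays comes from [14], and convex majorants of the risk are classical [12]. The comparison of convex sets with halfspaces through spherical isoperimetry follows Landau and Shepp [10]. Localization on the sphere goes back to Gromov and Milman [6], and we use Klartag's version [8]. Its combination with one-variable polynomial inequalities is familiar from work such as [3]. For second derivatives of quantiles, see [5].

Sections 2 and 3 prepare (i) and (ii) respectively. Section 4 contains the main results, and Section 5 the examples showing sharpness.

### 1.3 Preliminaries: notation and standing assumptions

Let $m\ge2$. After an affine change of variable in $g(x,\cdot)$, an elliptical vector can be written $\xi=\mathcal R\zeta$. Here $\zeta$ has the uniform law $\sigma$ on $\mathbb S^{m-1}$, and $\mathcal R>0$ is independent of $\zeta$.

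Throughout, the density $f$ of $\mathcal R$ is continuous and positive on $(0,\infty)$. This regularity is not assumed in [14]. The distribution function $F_1$ of $\xi_1$ is then continuous and strictly increasing.

We take $g(x,\cdot)$ lower semicontinuous and put
$$\mathfrak M(x):=\{z:g(x,z)\le0\},\qquad \rho(x,v):=\sup\{t\ge0:tv\in\mathfrak M(x)\}.$$
The function $\rho^{\rm co}$ is defined in the same way from the convex hull $\operatorname{Co}\mathfrak M(x)$. For $\alpha\le1$, let $\psi_\alpha(t)=t^\alpha/\alpha$, with $\psi_0=\log$. The assumptions of [14, Theorem 4.1] read as follows.

* **(A1)** Each $\mathfrak M(x)$ contains $0$ and is star-shaped about it. Each $\rho(\cdot,v)$ is $\alpha$-concave, meaning that $\psi_\alpha(\rho(\cdot,v))$ is concave on $X$.
* **(A2)** For some $t_*>0$, the function $t^{1-\alpha}f(t)$ is nonincreasing on $[t_*,\infty)$.
* **(A3)** For some $\delta\ge1$ and $p_0\in[\frac12,1)$, we have $\rho^{\rm co}\le\delta\rho$ on $M(p_0)\times\mathbb S^{m-1}$.

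In [14], star-shapedness enters through Theorems 2.1 and 3.1, and (A2) is called $\alpha$-revealed-concavity. If $g$ is convex in $z$, then (A3) holds with $\delta=1$ and $p_0=\frac12$.

For Gaussian vectors, and for Student vectors with $\nu>-\alpha$, the function $t^{1-\alpha}f(t)$ increases and then decreases. In these cases we take $t_*$ to be its mode, given respectively by
$$t_*^2=m-\alpha,\qquad t_*^2=\frac{\nu(m-\alpha)}{\nu+\alpha}.\tag{1}$$

## 2 Elliptical measures of star-shaped and convex sets

For a closed set $K$ that is star-shaped about $0$, let $S_K(t):=\sigma\{v:tv\notin K\}$. Then
$$\mathbb P[\xi\notin K]=\int_0^\infty S_K(t)f(t)\,dt.\tag{2}$$
In this section we make the risk convex by enlarging $f$ in (2), and we give a tool to bound the resulting error.

### 2.1 A convex majorant of the risk

Under (A2), define
$$\hat f(t):=t^{\alpha-1}\max_{u\ge t}u^{1-\alpha}f(u),\qquad \Psi(x):=\int_0^\infty S_{\mathfrak M(x)}(t)\hat f(t)\,dt\in[0,\infty].$$
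The function $\hat f$ is continuous, dominates $f$, and equals $f$ on $[t_*,\infty)$.

**Lemma 2.1** *Under (A1) and (A2), $\Psi$ is convex and $\Psi\ge1-\varphi$.*

*Proof* The inequality follows from (2). By Fubini's theorem,
$$\Psi(x)=\int B(\rho(x,v))\,d\sigma(v),\qquad B(t):=\int_t^\infty\hat f.$$
The derivative of $B\circ\psi_\alpha^{-1}$ at $\psi_\alpha(t)$ is $-\max_{u\ge t}u^{1-\alpha}f(u)$, which is negative and nondecreasing in $t$. So $B\circ\psi_\alpha^{-1}$ is convex and nonincreasing, and its composition with the concave function $\psi_\alpha(\rho(\cdot,v))$ is convex. The values $\rho=0$ and $\rho=\infty$ are covered by monotone limits. Integrating over $v$ completes the proof. □

### 2.2 Comparison with a halfspace

For $r>0$, write $S_r(t):=\sigma\{v:tv_1>r\}$. When $t>r$, this is the measure of a cap of angular radius $\arccos(r/t)$.

We use the spherical isoperimetric inequality [11]: if a Borel set has at least the measure of a cap of radius $\theta>0$, then its open geodesic $h$-neighbourhood has at least the measure of a cap of radius $\theta+h$.

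**Lemma 2.2** *Let $K$ be closed and convex, with $\mathbb P[\xi\in K]\ge F_1(r)$ for some $r>0$. Then $K$ contains the centred ball of radius $r$. Moreover, for every nonincreasing $\omega\colon(0,\infty)\to[0,\infty)$,*
$$\int_0^\infty S_K\,\omega f\,dt\le\int_0^\infty S_r\,\omega f\,dt.$$

*Proof* If a point of norm at most $r$ were outside $K$, separation would place $K$ in a halfspace of probability less than $F_1(r)$. This proves the first claim. Hence $D:=S_K-S_r$ vanishes on $(0,r]$.

Let $r<t<t'$ and $h:=\arccos(r/t')-\arccos(r/t)$. Suppose that $tv\notin K$. There are a unit vector $u$ and a number $a$ with $K\subseteq\{z:u^{\mathsf T}z\le a\}$ and $r\le a<tu^{\mathsf T}v$. The angle between $u$ and $v$ is thus less than $\arccos(a/t)$.

The function $a\mapsto\arccos(a/t')-\arccos(a/t)$ is increasing on $(0,t)$, since its derivative is $(t^2-a^2)^{-1/2}-(t'^2-a^2)^{-1/2}$. Therefore every $v'$ within distance $h$ of $v$ makes an angle less than $\arccos(a/t')$ with $u$, and so $t'v'\notin K$. By isoperimetry, $D(t)>0$ implies $D(t')\ge0$.

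If $D\le0$ everywhere, there is nothing to prove. Otherwise let $\tau:=\inf\{t:D(t)>0\}\ge r$. Then $D\le0$ before $\tau$ and $D\ge0$ after $\tau$. Using (2),
$$\int D\,\omega f\le\omega(\tau)\int Df\le0.\qquad\square$$

## 3 Convexity properties of the risk on homogeneous polynomials

A *form* is a homogeneous polynomial. It is *positive* if it is positive away from the origin. In this section $d\ge2$ is even, $f$ is of class $C^1$, and (A2) holds with $\alpha=-d$. For $s\ge0$ and a nonnegative form $P$ of degree $d$, put
$$H(s):=\mathbb P[s\mathcal R^d>t_*^d],\qquad \mathcal E(P):=\mathbb P[P(\xi)>t_*^d]=\int H(P(v))\,d\sigma(v).$$
With $t=t_*s^{-1/d}$, we have
$$H'(s)=\frac{t^{d+1}f(t)}{d\,t_*^d},\qquad H''(s)=-\frac{t^{d+1}\,\big(t^{d+1}f(t)\big)'}{d^2t_*^{2d}}.\tag{3}$$
Thus $H$ is increasing, and it is convex on $[0,1]$. We quantify its curvature by the following assumption.

* **(A4)** There are $\gamma\in(0,\frac15]$, $\kappa\ge1$ and $h_0>0$ such that $H''\ge h_0$ on $[1-3\gamma,1-\gamma]$ and $H''\ge-\kappa h_0$ on $[1,\infty)$.

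Under (A4), define
$$A:=\frac{8d^2(7d+\log\kappa)}{\gamma},\qquad \varepsilon_*:=\frac{\gamma\,H(1-4\gamma)}{16d^2}\,e^{-A}.\tag{4}$$

### 3.1 Two inequalities on a circle

Let $\mathcal T_d$ be the space of functions $u(\theta)=Q(\cos\theta,\sin\theta)$, where $Q$ is a form of degree $d$ in two variables. The next estimates are of classical Markov and Remez type.

**Lemma 3.1** *Let $u\in\mathcal T_d$.*

*(a) On an interval of length $\ell\in(0,\pi]$ where $|u|\le1$, we have $|u'|\le8d^2/\ell$.*

*(b) Let $J$ be an interval of length $0<|J|\le\pi/2$, and let $\theta$ be within distance $D$ of every point of $J$. Then*
$$u(\theta)^2\le\Big(\frac{9D}{|J|}\Big)^{2d}\frac{d+1}{|J|}\int_Ju^2.$$

*Proof* (a) Given $\theta$ in the interval, one of $\theta\pm\ell/2$ also lies in its closure. By homogeneity, $|Q|\le1$ on the chord joining the two corresponding unit vectors. Markov's inequality [2] states that a polynomial of degree at most $d$ bounded by $1$ on $[0,1]$ has derivative bounded by $2d^2$ there. Applied on the chord, together with Euler's identity, it gives
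$$\big|\pm u'(\theta)\sin(\ell/2)-d\,u(\theta)(1-\cos(\ell/2))\big|\le2d^2.$$
Hence $|u'(\theta)|\le\pi(2d^2+d)/\ell\le8d^2/\ell$.

(b) Take nodes $\theta_i=\theta_0+i|J|/(d+1)\in J$, for $0\le i\le d$. Two binary forms of degree $d$ that agree in $d+1$ distinct directions are equal, so
$$u(\theta)=\sum_iu(\theta_i)\prod_{j\ne i}\frac{\sin(\theta-\theta_j)}{\sin(\theta_i-\theta_j)}.$$
Since $|\sin y|\ge2|y|/\pi$ for $|y|\le\pi/2$, the absolute values of the products have sum at most
$$\Big(\frac{\pi D(d+1)}{2|J|}\Big)^d\sum_i\frac1{i!(d-i)!}=\Big(\frac{\pi D}{|J|}\Big)^d\frac{(d+1)^d}{d!}\le\Big(\frac{e\pi D}{|J|}\Big)^d.$$
Thus $u(\theta)^2\le(9D/|J|)^{2d}\sum_iu(\theta_i)^2$. Now average over $\theta_0$ in the first of the $d+1$ equal parts of $J$. □

### 3.2 Positivity on an arc

The next lemma is the key step. Before a form of small risk reaches the region where $H''$ can be negative, it must cross a region where $H''$ is positive, and the latter carries much more weight.

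**Lemma 3.2** *Assume (A4). Let $q$ be a positive log-concave probability density on an open interval $I$ of length at most $\pi$. Let $s,u\in\mathcal T_d$ with $s>0$. Then*
$$\int_IH(s)\,q<\varepsilon_*\quad\Longrightarrow\quad\int_IH''(s)\,u^2q\ge0.$$

*Proof* Extend $q$ continuously to $\bar I$, and let $\bar q$ be its maximum. Let $I_0=[\theta_-,\theta_+]$ be the set where $q\ge e^{-A}\bar q$, and let $\ell>0$ be its length. By concavity, $\log q$ decreases at rate at least $A/\ell$ as one moves away from $I_0$. Consequently $1\le\bar q\ell(1+2e^{-A}/A)\le2\bar q\ell$, and
$$q\ge\frac{e^{-A}}{2\ell}\quad\text{on }I_0.$$
Put $\Delta:=\gamma\ell/(8d^2)$.

*Step 1: $s<1-3\gamma$ on $I_0$.* Otherwise Lemma 3.1(a) gives a subinterval of $I_0$ of length $\Delta$ on which $s\ge(1-\gamma)\max_{I_0}s\ge1-4\gamma$. Then
$$\int_IH(s)q\ge H(1-4\gamma)\,\Delta\,\frac{e^{-A}}{2\ell}=\varepsilon_*,$$
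a contradiction. In particular, $H''(s)\ge0$ on $I_0$.

*Step 2: the part of $I$ to the right of $\theta_+$.* If $s\le1$ there, the integrand $H''(s)u^2q$ is nonnegative. Otherwise, let $\theta_1>\theta_+$ be the first point where $s=1$. On $[\theta_-,\theta_1]$ we have $0<s\le1$, so Lemma 3.1(a) gives $|s'|\le\gamma/\Delta$ there.

Choose $\theta_2\in(\theta_+,\theta_1)$ with $s(\theta_2)=1-2\gamma$. Put $\theta_3:=\theta_2+\Delta$ and $J:=[\theta_2-\Delta,\theta_3]$. The bound on $s'$ yields
$$J\subseteq(\theta_+,\theta_1),\qquad s(J)\subseteq[1-3\gamma,1-\gamma],\qquad\theta_1\ge\theta_3+\Delta.$$

Consider $\theta=\theta_3+y\Delta\in I$ with $y\ge1$. Since $A\Delta/\ell=7d+\log\kappa$,
$$q(\theta)\le\kappa^{-1}e^{-7dy}q(\theta_3).$$
By Lemma 3.1(b), together with $\frac92(2+y)\le13.5^{\,y}$ and $\frac{d+1}2\le e^{d/2}$,
$$u(\theta)^2\le\Big(\frac{9(2+y)}2\Big)^{2d}\frac{d+1}{2\Delta}\int_Ju^2\le\frac{e^{6dy}}\Delta\int_Ju^2.$$
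Multiply these two bounds and integrate over $y\ge1$. As $q\ge q(\theta_3)$ on $J$, we obtain
$$\int_{I\cap[\theta_1,\infty)}u^2q\le\kappa^{-1}\int_Ju^2q.$$

Now $H''(s)$ is nonnegative on $[\theta_+,\theta_1]$, at least $h_0$ on $J$, and at least $-\kappa h_0$ everywhere. So the part of $I$ to the right of $\theta_+$ contributes a nonnegative amount. The left part is treated symmetrically. □

### 3.3 Positivity on the sphere

We use the following special case of [8, Theorem 1.2]. Let $m\ge3$, and let $h$ be continuous on $\mathbb S^{m-1}$ with $\int h\,d\sigma=0$. Then $\sigma$ is a mixture of finite measures, almost every one of which gives $h$ integral zero and is of one of two kinds:

* a multiple of a point mass;
* a measure with positive log-concave density, with respect to arc length, on an open arc of a great circle of length at most $\pi$.

**Proposition 3.1** *Assume (A4). At every positive form $P$ of degree $d$ with $\mathcal E(P)<\varepsilon_*$, the Hessian of $\mathcal E$ is positive semidefinite.*

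*Proof* For a form $Q$ of degree $d$, we have $D^2\mathcal E(P)[Q,Q]=\int H''(P)Q^2\,d\sigma$. For $m\ge3$, decompose $\sigma$ using $h=H(P)-\mathcal E(P)$. On almost every component, the mean of $H(P)$ is less than $\varepsilon_*$.

On an arc, Lemma 3.2 shows that $H''(P)Q^2$ has a nonnegative integral. At a point mass $v$, we have $H(P(v))<\varepsilon_*<H(1)$, so $P(v)<1$ and $H''(P(v))\ge0$. Integrating over the components gives the claim.

For $m=2$ the integrands are even, and we apply Lemma 3.2 to the uniform density on a half-circle. □

## 4 Convexity of probability constraints at lower safety levels

### 4.1 General constraints

**Theorem 4.1 (Convex hull of the feasible set)** *Assume (A1)–(A3), with $f$ continuous and positive. Let $p\in(\frac12,1)$ satisfy $p\ge p_0$. Put $r:=F_1^{-1}(p)$ and*
$$\omega(t):=\sup_{u\ge t}\frac{(\hat f-f)(u/\delta)}{\delta f(u)},\qquad\eta(p):=\int_r^\infty S_r(t)\,\omega(t)f(t)\,dt.$$
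*Then the set $\mathcal C(p):=\{x\in X:\Psi(x)\le1-p+\eta(p)\}$ is convex, and*
$$M(p)\subseteq\mathcal C(p)\subseteq M(p-\eta(p)).\tag{5}$$
*If $r\ge\delta t_*$, then $\eta(p)=0$ and $M(p)$ is convex.*

*Proof* Lemma 2.1 gives the convexity of $\mathcal C(p)$ and the second inclusion. The function $\omega$ is finite, nonnegative and nonincreasing, and it vanishes on $[\delta t_*,\infty)$. So the last assertion follows from (5).

For the first inclusion, take $x\in M(p)$ and let $K$ be the closure of $\operatorname{Co}\mathfrak M(x)$. By Lemma 2.2, $0$ is interior to $K$, so the ray function of $K$ is $\rho^{\rm co}(x,\cdot)$. Then (A3) gives $S_{\mathfrak M(x)}(t)\le S_K(\delta t)$. By (2) and Lemma 2.2,
$$\Psi(x)-(1-\varphi(x))\le\int_0^\infty S_K(\delta t)(\hat f-f)(t)\,dt\le\int_0^\infty S_K\,\omega f\,dt\le\eta(p).\qquad\square$$

By [14, Theorem 2.2], the threshold in [14, Theorem 4.1] is at least $F_1(\delta t_*)$. For the densities considered here, that theorem is therefore contained in the case $\eta(p)=0$. We now show that $\eta(p)$ stays very small on a much wider range of levels.

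**Corollary 4.1 (Gaussian and Student vectors)** *Assume (A1), and let $g$ be convex in $z$.*

*(a) If $\xi$ is Gaussian and $p=\Phi(r)$ with $r\ge1$, then (5) holds with*
$$\frac{\eta(p)}{1-p}\le C\,\frac{\sqrt m}{r^2}\exp\Big(-\frac{r^4}{4(m-\alpha)}\Big),\tag{6}$$
*where $C$ depends only on $\alpha$.*

*(b) If $\xi$ is Student with $\nu>-\alpha$, and $p\ge\frac34$, then (5) holds with*
$$\eta(p)\le C\exp\big(-c(1-p)^{-2/\nu}\big),$$
*where $C,c>0$ depend only on $\alpha$ and $\nu$.*

*Proof* Here $\delta=1$, and we may assume $r<t_*$. On $(0,t_*]$ we have $\hat f(t)=f(t_*)(t_*/t)^{1-\alpha}$, and $\hat f/f$ is nonincreasing. Hence $\omega f=\hat f-f$.

The density of $\zeta_1$ is at most $\sqrt{m-1}\,(1-y^2)^{(m-3)/2}$. It follows that
$$\sigma\{v_1>y\}\le\frac{(1-y^2)^{(m-1)/2}}{y\sqrt{m-1}}\qquad(0<y<1).$$
By (1), $t_*^2\le C(m-1)$. Substituting $u=rt_*/t$ in $\eta(p)\le\int_r^{t_*}S_r\hat f\,dt$ therefore gives
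$$\eta(p)\le C\,t_*f(t_*)\int_r^{t_*}\Big(1-\frac{u^2}{t_*^2}\Big)^{\frac{m-1}2}\Big(\frac ur\Big)^{-\alpha}\frac{du}{u^2}.\tag{7}$$
Note that $tf(t)$ is the density of $\log\mathcal R$ at $\log t$. For a chi variable $\chi_j$ with $j>0$ degrees of freedom, Stirling's lower bound shows that the density of $\log\chi_j$ is at most $\sqrt{j/\pi}$.

(a) We have $t_*f(t_*)\le\sqrt m$. Using $\log(1-y)\le-y-y^2/2$ and $m-1=t_*^2-(1-\alpha)$,
$$\Big(1-\frac{u^2}{t_*^2}\Big)^{\frac{m-1}2}\le\exp\Big(\frac{3(1-\alpha)}4-\frac{u^2}2-\frac{r^4}{4t_*^2}\Big)\qquad(r\le u\le t_*).$$
The substitution $u=r+y/r$ shows that
$$\int_r^\infty e^{-u^2/2}(u/r)^{-\alpha}u^{-2}\,du\le Cr^{-3}e^{-r^2/2}.$$
Since $1-p\ge e^{-r^2/2}/(2r\sqrt{2\pi})$, we obtain (6).

(b) Now $\mathcal R=\sqrt\nu\,\chi_m/\chi_\nu$ with independent factors, so $t_*f(t_*)\le\sqrt\nu$. The first factor under the integral in (7) is at most $e^{-c_1u^2}$, with $c_1>0$ independent of $m$. Hence $\eta(p)\le Ce^{-c_1r^2/2}$. Finally, $F_1$ is the univariate Student distribution function, so $1-p\ge c_2r^{-\nu}$ for $p\ge\frac34$. □

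As $r^2\sim2\log\frac1{1-p}$, the right side of (6) tends to zero whenever $m^{-1/2}\log\frac1{1-p}\to\infty$.

### 4.2 Polynomial constraints

Consider now a single inequality
$$g(x,z)=P(x,z)-b(x),\tag{8}$$
where each $P(x,\cdot)$ is a nonnegative form of even degree $d\ge2$, each $P(\cdot,z)$ is convex, and $b$ is positive and concave on $X$. We assume neither convexity in $z$ nor (A3).

**Theorem 4.2 (Exact convexity)** *Let $f$ be positive and of class $C^1$. Assume (A2) with $\alpha=-d$, and (A4). Then, for every constraint (8), the set $M(p)$ is convex for all $p\in(1-\varepsilon_*,1)$, with $\varepsilon_*$ given by (4).*

*Proof* Fix $\varepsilon\in(0,\varepsilon_*)$. For a positive form $P$, let $\lambda(P)>0$ be the unique solution of $\mathcal E(P/\lambda)=\varepsilon$. Since $H'>0$, the implicit function theorem shows that $\lambda$ is of class $C^2$.

Along a segment of positive forms $P+tQ$, write $\lambda_t=\lambda(P+tQ)$ and $V_t=(P+tQ)/\lambda_t$. Differentiating $\mathcal E(V_t)=\varepsilon$ and $\lambda_tV_t=P+tQ$ gives
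$$D\mathcal E(V)[V']=0,\qquad D^2\mathcal E(V)[V',V']+D\mathcal E(V)[V'']=0,\qquad\lambda''V+2\lambda'V'+\lambda V''=0.$$
With Proposition 3.1, it follows that
$$\frac{\lambda''}\lambda\,D\mathcal E(V)[V]=D^2\mathcal E(V)[V',V']\ge0.$$
As $D\mathcal E(V)[V]=\int H'(V)V\,d\sigma>0$, the function $\lambda$ is convex. The positive forms with $\mathcal E\le\varepsilon$ are those with $\lambda\le1$, so they make up a convex set.

The same holds for nonnegative forms. Indeed, let $\mathcal E(P_i)\le\varepsilon$ for $i=1,2$, and let $\varepsilon'\in(\varepsilon,\varepsilon_*)$. For small $a>0$, the positive forms $P_i+a\|z\|^d$ satisfy $\mathcal E\le\varepsilon'$. Since $\mathcal E$ is monotone, every convex combination of $P_1$ and $P_2$ satisfies $\mathcal E\le\varepsilon'$. Now let $\varepsilon'\downarrow\varepsilon$.

Finally, put $P_x:=t_*^dP(x,\cdot)/b(x)$, so that $1-\varphi(x)=\mathcal E(P_x)$. If $x=a_1x_1+a_2x_2$ is a convex combination, then
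$$P_x\le\frac{a_1b(x_1)P_{x_1}+a_2b(x_2)P_{x_2}}{a_1b(x_1)+a_2b(x_2)}.$$
The right side is a convex combination of $P_{x_1}$ and $P_{x_2}$. Taking $\varepsilon=1-p$ completes the proof. □

**Corollary 4.2 (Gaussian vectors)** *If $\xi$ is Gaussian and $g$ is as in (8), then $M(p)$ is convex whenever*
$$\log\frac1{1-p}\ge600\,d^{3/2}\sqrt{\max\{m,d^3\}}.$$

*Proof* By adding unused Gaussian coordinates, we may assume $m\ge d^3$. Put $N:=t_*^2=m+d$ and $\gamma:=d^{3/2}/(8\sqrt N)\le\frac18$. With $y=s^{-2/d}-1$, formula (3) becomes
$$H''(s)=c\,y\,(1+y)^{(N+d)/2}e^{-Ny/2}$$
for some constant $c>0$.

For $s\ge1$ we have $y\le0$ and $\log(1+y)\le y-y^2/2$. Hence $H''(s)\ge-c|y|e^{-Ny^2/4}\ge-c/\sqrt N$.

For $s\le1$ the logarithmic inequality is reversed, so $H''(s)\ge cye^{-Ny^2/4}$. Moreover,
$$\tfrac2d(1-s)\le y\le\tfrac2d\big(\tfrac1s-1\big).\tag{9}$$
On $[1-3\gamma,1-\gamma]$ this gives $\frac14\sqrt{d/N}\le y\le\frac65\sqrt{d/N}$, and therefore $H''\ge\frac c4\sqrt{d/N}\,e^{-0.36d}$. Thus (A4) holds with $\kappa=e^d$. Writing $W:=\sqrt{dN}>4$, we get $A=512\,dW$.

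By (9) again, $H(1-4\gamma)\ge\mathbb P[\chi_m^2>m+3W]$. Split $\chi_m^2$ into independent variables $\chi_{m-2}^2$ and $\chi_2^2$. By Chebyshev's inequality, the first is at least $m-2-2\sqrt m$ with probability at least $\frac12$. The second has tail $e^{-t/2}$. Hence
$$H(1-4\gamma)\ge\tfrac12e^{-1-\sqrt m-3W/2}\ge e^{-3W}.$$
Also $16d^2/\gamma=128W\le e^{2W}$. Since $N\le5m/4$, we conclude that
$$\log(1/\varepsilon_*)\le(512d+5)W<600\,d^{3/2}\sqrt m.\qquad\square$$

The constant is not optimized. When $P$ is convex in $z$, the threshold $\Phi(\sqrt{m+d})$ of [14] also applies, and ours is lower only for very large $m$, of order $10^6d^3$ and beyond. In that case the gain concerns the order of growth in $m$.

**Corollary 4.3 (Student vectors)** *For $\nu>d$ there is $p(\nu,d)<1$ with the following property. In every dimension $m$, if $\xi$ is Student with $\nu$ degrees of freedom and $g$ is as in (8), then $M(p)$ is convex for all $p\in(p(\nu,d),1)$.*

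*Proof* Write $H_m$ for $H$. Let $\Lambda$ be the distribution function of $\log\chi_\nu$, all of whose derivatives are bounded. Then
$$H_m(s)=\mathbb E\,\Lambda\big(\log Z_m+\tfrac1d\log s\big),\qquad Z_m:=\sqrt\nu\,\chi_m/t_*.$$
So $|H_m''|$ is bounded on $[1,\infty)$, uniformly in $m$.

By (1), $Z_m\to\sqrt{\nu-d}$ in probability. Thus $H_m$ converges in $C^2([\frac15,1])$ to $H_\infty(s)=\mathbb P[\chi_\nu\le\sqrt{\nu-d}\,s^{1/d}]$. This function is positive, has positive derivative, and satisfies
$$\frac{H_\infty''(s)}{H_\infty'(s)}=\frac{(\nu-d)(1-s^{2/d})}{d\,s}>0\qquad(s<1).$$
By (3), each $H_m''$ is also positive on $(0,1)$. Hence $H_m(\frac15)$ and $\min_{[2/5,4/5]}H_m''$ are bounded away from zero, uniformly in $m$. So (A4) holds with $\gamma=\frac15$ and a single $\kappa$, and $\inf_m\varepsilon_*>0$. □

*Example 4.1 (Products of random matrices)* Let $l\ge2$, and let the entries of the $n\times n$ matrices $\Xi_1,\dots,\Xi_l$ form a centred, nondegenerate Gaussian or Student vector with arbitrary correlations. Consider
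$$\mathbb P\big[\|\Xi_l\cdots\Xi_1x\|^2\le1\big]\ge p.$$
The set $\mathfrak M(x)$ contains all the subspaces $\{\Xi_i=0\}$, so its convex hull is the whole space. For $x\ne0$, the set $\mathfrak M(x)$ itself is not the whole space. Hence (A3) fails for every $\delta$ and $p_0$, and [14, Theorem 4.1] does not apply. Corollary 4.2 applies with $d=2l$, and so does Corollary 4.3 when $\nu>2l$.

## 5 Examples showing sharpness

In this section $\xi$ is standard Gaussian. Both constructions rest on one limit as $m\to\infty$.

### 5.1 A scaling limit

Fix an even $d$ and a number $\lambda>0$. Put $L:=\lambda\sqrt m$ and $U(z):=mz_1^2/(2\|z\|^2)-L$. Let $\pi_m$ be the density of $U=U(\xi)$. For a function $G$ that exceeds $-\sqrt{2m}/d$ on the range of $U$, define
$$h_G(z):=\frac{\|z\|^d}{m^{d/2}}\Big(1+\frac{d\,G(U(z))}{\sqrt{2m}}\Big),\qquad h_G(0):=0.$$
Since $\mathcal R$ and $U$ are independent,
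$$\mathbb P[h_G(\xi)>1]=\mathbb E\,\Gamma_m(G(U)),\qquad\Gamma_m(y):=\mathbb P\Big[\frac{\mathcal R^d}{m^{d/2}}\Big(1+\frac{d\,y}{\sqrt{2m}}\Big)>1\Big].$$

**Lemma 5.1** *Let $G_m$ be such functions. Suppose that $G_m\to G$ pointwise, and that $G_m(u)\le au$ on $[-L,0]$ for a fixed $a>0$. Then, for $j\in\{0,1,2\}$ and every polynomial $w$,*
$$\frac{\mathbb E\big[\Gamma_m^{(j)}(G_m(U))\,w(U)\big]}{\pi_m(0)}\longrightarrow\int_{\mathbb R}\Phi^{(j)}(G(u))\,w(u)\,e^{-u}\,du.$$
*Moreover, $\log\pi_m(0)=-L+O(\log m)$.*

*Proof* Define $\tau$ by $e^{-\tau d}=1+yd/\sqrt{2m}$, and put $E:=\frac m2(e^{2\tau}-1-2\tau)$. The chi density gives
$$\Gamma_m'(y)=a_me^{\tau d-E},\qquad\Gamma_m''(y)=a_m\frac{m(e^{2\tau}-1)-d}{\sqrt{2m}}\,e^{2\tau d-E},$$
where $a_m\to(2\pi)^{-1/2}$ by Stirling's formula. As $\sqrt{2m}\,\tau\to-y$, these functions converge locally uniformly to $\Phi'$ and $\Phi''$.

For $y\le0$ we have $\sqrt{2m}\,\tau\ge|y|$ and $E\ge m\tau^2\ge y^2/2$. Using $m(e^{2\tau}-1)=2E+2m\tau$, both derivatives are bounded, for large $m$, by
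$$C(1+E)e^{\sqrt{2E}-E}\le C'e^{-y^2/4}.$$
For $y\ge0$ they are uniformly bounded, because $\tau\le0$ and $E\ge m(1-e^{2\tau})^2/4$. Integrating $\Gamma_m'$, we also get $\Gamma_m\to\Phi$ locally uniformly, and
$$|\Gamma_m^{(j)}(y)|\le Ce^{-\min\{y,0\}^2/4}\qquad(j=0,1,2).$$

The variable $\zeta_1^2$ has the beta law with parameters $\frac12$ and $\frac{m-1}2$. This gives the estimate of $\pi_m(0)$, and on the support of $U$,
$$\frac{\pi_m(u)}{\pi_m(0)}=\Big(1+\frac uL\Big)^{-1/2}\Big(1-\frac{2u}{m-2L}\Big)^{(m-3)/2}.$$
This ratio tends to $e^{-u}$. For large $m$, it is at most $(1+u/L)^{-1/2}\max\{e^{-u},e^{-2u}\}$. Dominated convergence applies on $u\ge-L/2$. The interval $(-L,-L/2)$ contributes at most $CL^Ce^{2L-a^2L^2/16}$, which tends to zero. □

### 5.2 Constraints convex in each variable

The next result shows that neither the scale $r\asymp m^{1/4}$ nor the constant $\frac14$ in the exponent of (6) can be improved.

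**Proposition 5.1** *For every $\beta>\frac14$ there is $k_\beta>0$ with the following property. For every $c\ge1$ and all large $m$, there are*

* *a function $g$ that is affine in $x$ on an interval, convex in $z$, and satisfies (A1) with $\alpha=-2$,*
* *a level $p_m=\Phi(r_m)$, with $r_m^2/\sqrt{2m}\to c$,*

*such that some point of $\operatorname{Co}M(p_m)$ has risk greater than $(1-p_m)\big(1+k_\beta e^{-\beta r_m^4/m}\big)$.*

*Proof* Choose $\vartheta\in(0,\frac14]$ with $(1-2\vartheta)^{-2}<4\beta$, and let
$$G(y):=\big(1-\tfrac{3\vartheta}2\big)y+\tfrac\vartheta2\big(\sqrt{1+y^2}-1\big).$$
Then $G(0)=0$, $G''>0$ and $1-2\vartheta<G'<1-\vartheta$. The tangent lines of $G$ have bounded intercepts.

Fix a two-dimensional space of smooth functions supported in $[1,2]$. In it, choose $u$ with
$$\int u^2=1,\qquad\int\Phi'(G(y))u(y)e^{-cy}\,dy=0.$$
The unit sphere of this space is bounded in $C^2$. So there is $x_0>0$, independent of $c$, such that for $|x|\le x_0$ the function $G_x:=G+xu$ is convex and takes values in $[\frac14,3]$ on $[1,2]$. Its tangents $y\mapsto ay+a'$ still have $1-2\vartheta<a<1-\vartheta$ and bounded $a'$.

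Let $J(x):=\int\Phi(G_x(y))e^{-cy}\,dy$. Then $J'(0)=0$ and
$$J''(x)=-\int G_x\,\Phi'(G_x)\,u^2e^{-cy}\,dy\le-k_1e^{-2c},$$
with $k_1>0$ independent of $c$. The bound $\Phi(y)\le e^{-y^2/2}$ for $y\le0$ gives $J(0)\le7\exp\big(c^2/(2(1-2\vartheta)^2)\big)$. By the choice of $\vartheta$, there is therefore $k_\beta>0$, independent of $c\ge1$, with
$$\frac{J(0)}{\max\{J(x_0),J(-x_0)\}}\ge1+2k_\beta e^{-2\beta c^2}.\tag{10}$$

Take $d=2$, $\lambda=c/\sqrt2$, $X=[-x_0,x_0]$ and $g(x,\cdot):=h_{G_x(\cdot/c)}-1$. Then $g(x,z)+1$ is the supremum, over the tangents of $G_x$, of
$$\frac{\|z\|^2}m\Big(1-a+a'\sqrt{2/m}\Big)+\frac{a\,z_1^2}{c\sqrt{2m}}.$$
For large $m$ these quadratic forms are positive definite, so $g$ is convex in $z$. Also $\rho(x,v)^{-2}=g(x,v)+1$ is affine in $x$, which gives (A1).

By Lemma 5.1, $(1-\varphi(x))/\pi_m(0)\to cJ(x)$. Set $p_m:=\min\{\varphi(x_0),\varphi(-x_0)\}$. Then $0\in\operatorname{Co}M(p_m)$ and $r_m^2\sim2L=c\sqrt{2m}$. Since $r_m^4/m\to2c^2$, the claim follows from (10). □

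### 5.3 Constraints given by a form

**Proposition 5.2** *Let $d\ge4$ be even. For all sufficiently large $m$, there are a constraint (8) and a level $p$ such that $M(p)$ is not convex and*
$$\log\frac1{1-p}\ge\frac18\,d^{3/2}\sqrt m.$$
*If each $P(x,\cdot)$ is required to be convex, the same holds with the lower bound $\frac15\sqrt{dm}$.*

*Proof* Put $j:=d/2\ge2$. Let $T$ be a polynomial of degree at most $j$ that is positive on $[0,\infty)$, with $T(1)=1$ and $T(y)\le(3+y)/4$ on $[0,1]$. Take $0<\lambda<T'(1)/\sqrt d$ and
$$G_m(u):=\frac{\sqrt{2m}}d\big(T(1+u/L)-1\big).$$
Lemma 5.1 applies with $G(u)=u/c$, where $c:=\lambda d/(\sqrt2\,T'(1))<\sqrt j$.

Let $\mathsf h_i$ be the orthonormal Hermite polynomials, and put $w(u):=(\mathsf h_j+\mathsf h_{j-1})(u/c+c)$. Under the probability measure proportional to $\Phi'(u/c)e^{-u}du$, the variable $Y=u/c+c$ is standard normal. Under this measure, the Hermite recurrence gives
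$$\mathbb Ew=0,\qquad\mathbb Ew^2=2,\qquad\mathbb E[Yw^2]=2\sqrt j.$$
Lemma 5.1 then shows that
$$e_m:=\frac{\mathbb E[\Gamma_m'(G_m(U))w(U)]}{\mathbb E[\Gamma_m'(G_m(U))]}\to0.$$

Define $P(x,\cdot):=h_{G_m+x(w-e_m)}$ and $b:=1$. Since $G_m$ and $w$ are polynomials of degree at most $d/2$, this is a form of degree $d$. It is affine in $x$, and positive for $x$ in a small interval $X$ around $0$.

By the choice of $e_m$, we have $\varphi'(0)=0$. Since $\Phi''(u/c)=(c-Y)\Phi'(u/c)$, Lemma 5.1 gives
$$-\frac{\varphi''(0)}{\pi_m(0)}\longrightarrow c\,e^{c^2/2}\,\mathbb E[(c-Y)w^2]=2c\,e^{c^2/2}(c-\sqrt j)<0.$$
So, for large $m$, $\varphi$ has a strict local minimum at $0$. Hence $M(p)$ is not convex for $p$ slightly above $\varphi(0)$. By Lemma 5.1, $\log\frac1{1-\varphi(0)}\sim\lambda\sqrt m$.

For the first claim, take $T(y)=(2+y+T_d(\sqrt y))/4$, where $T_d$ is the Chebyshev polynomial of degree $d$. Then $T'(1)=\frac14+\frac{d^2}8$, so we can choose $\lambda>d^{3/2}/8$.

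For the second claim, take $T(y)=((1+y)/2)^{d/2}$. Then $T'(1)=d/4$, so we can choose $\lambda>\sqrt d/5$. Here $P(0,\cdot)$ is a power of a positive definite quadratic form, and its Hessian is positive definite on the sphere. Thus $P(x,\cdot)$ is convex for small $x$. □

## 6 Conclusions

For Gaussian constraints that satisfy (A1) and are convex in the random vector, convexity up to a negligible relative change in risk holds once $\log\frac1{1-p}\gg\sqrt m$. The scale $\sqrt m$ cannot be lowered in general. Outside the range $r\ge\delta t_*$, this result gives approximate convexity only.

For the polynomial constraints (8), convexity is exact. For even $d\ge4$ and large $m$, the best uniform Gaussian threshold $p^*$ satisfies
$$\tfrac18\,d^{3/2}\sqrt m\le\log\frac1{1-p^*}\le600\,d^{3/2}\sqrt m.$$
For Student vectors with $\nu>d$, the threshold does not depend on the dimension. The optimal Gaussian constant remains open, as does the optimal dependence on $d$ for forms that are convex in the random vector.
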